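# The Bit Cost of Dominant Strategies in Sealed-Bid Allocation of a Divisible Resource

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized versions of the Vickrey-Clarke-Groves (VCG) mechanism allocate a divisible resource with finitely many bits per agent, giving up some welfare and some of the incentive guarantee. We ask how many bits are needed, and how many of them are due to incentives. We consider deterministic one-round mechanisms with worst-case welfare loss $\epsilon$, for concave utilities whose marginals lie between two positive constants.

For two agents sharing a polymatroid with positive minimum distance, there are three different answers. If strategies need only be $\epsilon$-dominant, the cost is $\Theta(\epsilon^{-1/2})$ bits. If they must be exactly dominant and the whole resource must be allocated, it is $\Theta(\epsilon^{-1})$. If they must be exactly dominant but some resource may be left unused, it is $\epsilon^{-3/4}$ up to logarithmic factors. This last lower bound holds for any number of agents and any polymatroid that is not a box.

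## 1 Introduction

A network that sells capacity must learn what its users want from short messages, and must give them a reason to send the right ones. The VCG mechanism makes truthful reporting a dominant strategy, but each report is an entire utility function. Scalar bids restore short reports at the price of relying on Nash equilibrium [3, 4].

Ge and Berry [1, 2] keep dominant strategies by quantizing the resource. To obtain finite messages they also round the bids. Their rounded mechanism for polymatroid environments has welfare loss $O(\epsilon)$ with $O(\epsilon^{-1}\log\epsilon^{-1})$ bits per agent, but its strategies are only $\epsilon$-dominant. Their construction takes care to stay on the dominant face, so that no resource is left over. We ask what each of these two design choices is worth in bits.

For a single item, Blumrosen, Nisan and Segal [5] showed that under a communication bound dominant strategies come at no extra cost. Blumrosen and Feldman [6] extended this to other single-parameter problems, and finite menus for one buyer are studied in [7]. Closest to our question, Dobzinski, Ron and Vondrák [8] proved that *exact* welfare maximization for $m$ units with decreasing marginal values takes $\Omega(m\log m)$ bits in dominant strategies, even with interaction. They also gave an approximation scheme that uses value queries; see [9] for later hardness results. These works do not determine the number of bits as a function of the loss.

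We obtain the following results for deterministic sealed-bid mechanisms.

- For two agents, we give a *sawtooth VCG mechanism* with exactly dominant strategies and $O(\epsilon^{-3/4}\log\epsilon^{-1})$ bits. It leaves $O(\epsilon)$ of the resource unused.
- We show that the exponent $3/4$ is optimal. For any number of agents and any polymatroid other than a box, exactly dominant strategies require $\Omega(\epsilon^{-3/4}/\log^2\epsilon^{-1})$ bits. The mechanism need not be of VCG type.
- We show that the unused resource is essential. For two agents, exactly dominant strategies on the dominant face cost $\Theta(\epsilon^{-1})$ bits.
- As a benchmark, we note that a classical entropy estimate gives a cost of $\Theta(\epsilon^{-1/2})$ for $\epsilon$-dominant strategies.

Several ingredients have precedents. Priority tie-breaking comes from [5]. Dobzinski and Nisan [10] showed that leaving items unallocated admits new truthful multi-unit auctions, and Dobzinski and Dughmi [11] penalize finely divided allocations in a randomized auction. Our lower bound works with menus, as in [15], and with their polyhedral geometry, as in [13]. One step is a local, approximate version of the additivity argument behind Roberts' theorem [14].

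Sect. 2 sets up the model, Sect. 3 gives the mechanisms, and Sect. 4 proves the lower bounds for dominant strategies. Sect. 5 concludes.

*Notations:* Logarithms are to base 2, and $t^+=\max(t,0)$. Asymptotic statements are for $\epsilon\to0$, with constants depending on the polymatroid and the bounds on marginal utility.

## 2 Model and Background

### 2.1 Polymatroids and Social Welfare

Let $f$ be a normalized, monotone, submodular function on $\mathcal N=\{1,\dots,N\}$ with $f(\mathcal N)=1$. Write $x(S)=\sum_{i\in S}x_i$. The feasible allocations form the polymatroid
$$P_f=\{x\in\mathbb R_+^N: x(S)\le f(S)\text{ for all }S\subseteq\mathcal N\}.$$
Its *dominant face* consists of the points with $x(\mathcal N)=1$.

We assume that $f$ is not modular, that is, $P_f$ is not a box. For $N=2$, with $f_i=f(\{i\})$, this says that the minimum distance $\triangle f=f_1+f_2-1$ is positive.

**Assumption 1.** Agent $i$ has a private concave utility $u_i$ on $[0,1]$ with $u_i(0)=0$. Its slopes lie in $(\beta,\alpha)$, where $0<\beta<\alpha$ are public. Her payoff is utility minus payment.

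The optimal welfare $\max_{x\in P_f}\sum_iu_i(x_i)$ lies in $[\beta,\alpha]$. An additive loss of $\epsilon$ therefore corresponds to efficiency $1-\Theta(\epsilon)$.

### 2.2 Sealed-Bid Mechanisms

**Definition 1.** A *mechanism* gives each agent a finite set of messages and prescribes a message for each of her utilities. It maps each message profile deterministically to a point of $P_f$ and to payments. Its *cost* is the logarithm of the size of the largest message set. Its *loss* is the worst-case gap between the optimal welfare and the welfare under the prescribed messages.

The strategies are *$\epsilon$-dominant* if no agent can gain more than $\epsilon$ by changing her message, whatever the others send. They are *dominant* if she can gain nothing. We study the least cost of a mechanism with loss at most $\epsilon$ under three requirements:

- $B_{\rm apx}(\epsilon)$: strategies are $\epsilon$-dominant.
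- $B_{\rm dom}(\epsilon)$: strategies are dominant.
- $B_{\rm full}(\epsilon)$: strategies are dominant and all allocations lie on the dominant face.

### 2.3 Reduction to a Line

Our lower bounds concern two agents who must nearly agree on where to cut an interval.

**Definition 2.** In a *line mechanism* of length $n$ and slack $w$, a *type* is a concave function on $[0,n]$ with Lipschitz constant less than 1. Two agents with types $u,v$ send messages from finite sets. These determine payments and points $X(u,v),Y(u,v)\in[0,n]$, which the agents value at $u(X)$ and $v(Y)$. We require that $|X-Y|\le w$ and that

> **(E)** both $X$ and $Y$ maximize $u+v$ to within 1.

**Lemma 1.** *A mechanism with loss at most $\epsilon$ yields a line mechanism of integer length $n=\Theta(1/\epsilon)$ and slack $1/10$, with no larger cost. Dominance is preserved. If $N=2$ and all allocations lie on the dominant face, the slack is $0$.*

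*Proof.* Since $f$ is not modular, after relabeling there is a set $S\subseteq\mathcal N\setminus\{1,2\}$ with $T_1+T_2>T$, where
$$T_i=f(S\cup\{i\})-f(S),\qquad S'=S\cup\{1,2\},\qquad T=f(S')-f(S).$$
Let $\Gamma$ be the segment $\{z_1+z_2=T,\ z_i\le T_i\}$. Fix $\beta<\beta'<\beta''<\alpha''<\alpha'<\alpha$. Give the agents in $S$ linear utilities of slope $\alpha'$, and those outside $S'$ slope $\beta'$. Restrict agents 1 and 2 to slopes in $(\beta'',\alpha'')$, and let $W$ be their total utility.

For the chosen allocation $x$, put $a=f(S)-x(S)$ and $b=f(S')-x(S')$. Then $x_1+x_2=T+a-b$ and $x_i\le T_i+a$. We can thus move $(x_1,x_2)$ to some $z\in\Gamma$ by removing a total amount $r\le a$ and adding $r-a+b$. Hence $W(x_1,x_2)\le W(z)+\alpha''a-\beta''b$. Comparison with the best allocation that makes $S$, $S'$ and $\mathcal N$ tight gives
$$\epsilon\ge(\alpha'-\alpha'')a+(\beta''-\beta')b+\max_\Gamma W-W(z).$$
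So $(x_1,x_2)$ is within $O(\epsilon)$ of an $\epsilon$-optimal point of $\Gamma$.

Let $\phi$ map $[T-T_2,T_1]$ affinely onto $[0.1,n-0.1]$, with slope $1/\tau>0$. Put $c=(\alpha''+\beta'')/2$ and $\kappa=(\alpha''-\beta'')/2$. Extend the types $u,v$ linearly beyond $[0,n]$ and represent them, up to constants, by
$$u_1(t)=ct+\kappa\tau\,u(\phi(t)),\qquad u_2(t)=ct+\kappa\tau\,v(\phi(T-t)).$$
Keep only the messages these utilities send, and set $X=\phi(x_1)$ and $Y=\phi(T-x_2)$. All requirements hold when $n$ is a small enough constant times $1/\epsilon$. In the last case of the lemma, $x_1+x_2=T$, so $X=Y$. ∎

## 3 Mechanisms with Short Bids

### 3.1 Approximately Dominant Strategies

**Theorem 1.** *For any $N$, $B_{\rm apx}(\epsilon)=\Theta(\epsilon^{-1/2})$. The lower bound holds without any incentive requirement.*

*Proof.* By Bronshtein's theorem [12], a uniformly bounded, uniformly Lipschitz class of concave functions on an interval has an $\eta$-net of size $2^{O(\eta^{-1/2})}$ in the sup norm. Let each agent report a nearest member of such a net, and run VCG on the reports. Lying gains at most $2\eta$, and the loss is at most $2N\eta$.

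For the lower bound, apply Lemma 1 and cut $[0,n]$ into $k=\lfloor\sqrt n/6\rfloor$ equal blocks. Consider the $2^k$ types with slope $-j/(4k)$ or $-(j+\frac12)/(4k)$ on block $j$. Suppose two of them differ on block $j$, and let $v$ be linear and cancel their average slope there. Any single point then loses at least $n/(32k^2)>1$ for one of the two types. By (E), they send different messages. ∎

### 3.2 Rounding with Priorities

For the rest of this section $N=2$. Choose an integer $n$ and a reserve $c\in\{0,4\}$, and let $\tau=\triangle f/(n+c)$. A pair $X,Y\in\{0,\dots,n\}$ stands for the allocation
$$x_1=1-f_2+\tau X,\qquad x_2=1-f_1+\tau(n-Y),$$
which is feasible if $X-Y\le c$.

Measure money in units of $\alpha\tau$. The utilities become concave 1-Lipschitz functions $u(X)$ and $v(Y)$. If $|X-Y|\le c$ and $X$ maximizes $u+v$ to within $O(1)$, the loss in the original units is $O(1/n)$.

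We use one fact about rounding. If $\tilde s$ is $s$ rounded up to a multiple of $\theta$, and $t$ is a multiple of $\theta$, then
$$s+t\le0\iff\tilde s+t\le0.\tag{1}$$

**Proposition 1.** *For $N=2$, $B_{\rm full}(\epsilon)=O(1/\epsilon)$.*

*Proof.* Take $c=0$. The agents round their unit increments up to multiples of $1/n$, obtaining concave sequences $\tilde u,\tilde v$. The rounded increments form a monotone list of $n$ terms with $O(n)$ possible values, so they take $O(n)$ bits to send.

Let $X=Y$ be the first point where the two rounded increments sum to at most zero, or $n$ if there is none. By (1), this point maximizes both $u+\tilde v$ and $\tilde u+v$. Hence the payments $\max\tilde v-\tilde v(X)$ and $\max\tilde u-\tilde u(Y)$ make the strategies dominant. Finally, $\tilde v-v$ varies by at most 1. ∎

**Example 1.** If the slopes of $u$ and $v$ drop sharply at the optimum, missing it by $j$ units loses $\Omega(j)$. If instead $u+v$ is linear with slope $s$, choosing the wrong end loses $|s|n$. A mechanism must therefore resolve about $n$ quantities and about $n$ slopes.

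This suggests that Proposition 1 is optimal. However, the two resolutions need not be used together.

### 3.3 Sawtooth VCG Mechanism

Let $n=L^4$ for a large integer $L$, and let $c=4$. Call the multiples of $L$ *anchors*. For $q<n$, let $b(q)$ be the first anchor greater than $q$, and let $r(q)=q\bmod L$. Put $\theta_q=L^{-4}$ if $q$ is an anchor and $\theta_q=L^{-3}$ otherwise.

Define the chord slope
$$\sigma_u(q)=\frac{u(b(q))-u(q)}{b(q)-q},$$
and round it up to a multiple $\tilde\sigma_u(q)$ of $\theta_q$. Let $\tilde u$ be the function that has these rounded chord slopes and $\tilde u(n)=0$. Define $\tilde v$ in the same way.

The *surcharge* $\gamma(q)$ is $r(q)(r(q)+L)/L^2$, rounded up to a multiple of $(b(q)-q)\theta_q$, with $\gamma(n)=0$. It rises convexly between anchors and falls to zero at each one.

The mechanism proceeds as follows.

- Agent 1 sends the numbers $\tilde\sigma_u(q)$, and the numbers $\lceil L^3(u(q+j)-u(q))\rceil$ for $1\le j\le8$ and $q\le n-j$. Agent 2 does the same with $v$. Only messages that arise from some utility are allowed.
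- $X$ is the leftmost maximizer of $F=u+\tilde v-\gamma$, and $Y$ is the leftmost maximizer of $G=\tilde u+v-\gamma$.
- Agent 1 pays $(\gamma-\tilde v)(X)-\min(\gamma-\tilde v)$. Agent 2 pays $(\gamma-\tilde u)(Y)-\min(\gamma-\tilde u)$.

We must show that the outcome is feasible and depends only on the messages.

### 3.4 Equilibrium and Efficiency Analysis

**Lemma 2.** $|X-Y|\le4$.

*Proof.* Call $q<n$ *stopping* if
$$\tilde\sigma_u(q)+\tilde\sigma_v(q)+\frac{\gamma(q)}{b(q)-q}\le0.$$
By (1), this is equivalent to $F(q)\ge F(b(q))$, and also to $G(q)\ge G(b(q))$. If no point is stopping, then $X=Y=n$. Otherwise let $q$ be the first stopping point and $b=b(q)$. We claim that $X,Y\in[b-L,b)$.

A point $q'<b-L$ is strictly worse than $b(q')$, so it is not a maximizer. Beyond $b$, the function $u+v$ is nonincreasing, because $\sigma_u(q)+\sigma_v(q)\le0$.

Every anchor in $[b,n)$ is stopping. If $q$ is an anchor, this follows from monotonicity of the rounded slopes. If not, then $\gamma(q)\ge1/L$ gives $\sigma_u(q)+\sigma_v(q)\le-L^{-2}$, while rounding at an anchor adds less than $2L^{-4}$.

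Between consecutive anchors, $\tilde v-v$ varies by at most $L^{-2}$. A non-anchor beyond $b$ has surcharge at least $1/L$, so it is worse than the preceding anchor. Thus $F(q)\ge F(b)\ge F(q')$ for all $q'\ge b$. The same holds for $G$, and the claim follows.

On $[b-L,b)$, the function $F_0=u+v-r(r+L)/L^2$ has second differences at most $-2L^{-2}$. At distance $j$ from a maximizer it has therefore fallen by at least $j(j-1)L^{-2}$. Both $F-F_0$ and $G-F_0$ vary by at most $2L^{-2}$ on this interval. So $X$ and $Y$ are each within 2 of that maximizer. ∎

**Theorem 2.** *For $N=2$, $B_{\rm dom}(\epsilon)=O(\epsilon^{-3/4}\log\epsilon^{-1})$. The sawtooth mechanism attains this bound, is individually rational, has nonnegative payments, and leaves $O(\epsilon)$ of the resource unused.*

*Proof.* Lemma 2 gives feasibility and shows that at most $8\tau$ is unused.

Suppose $u$ and $u'$ send the same message. Against a given $v$ they produce the same $Y$, so their maximizers $X,X'$ are at most 8 apart. All values of $\tilde v-\gamma$ are multiples of $L^{-3}$. By (1), the second part of the message decides which of $X,X'$ is preferred, with ties going to the left. Hence $X=X'$. Also, $X$ depends on $v$ only through $\tilde v$. The same reasoning applies to $Y$, so the outcome is a function of the messages.

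Each agent receives her favorite point from a price list that she cannot influence and whose least price is zero. This gives dominance, individual rationality and nonnegative payments.

Each of the $L^3$ steps between anchors contributes a rounding error of at most $L^{-3}$. So $\tilde v-v$ varies by $O(1)$ overall. Since $0\le\gamma\le3$, the loss is $O(1/n)$.

The anchor slopes are $L^3$ numbers of $O(\log L)$ bits each. By concavity, the rest of a message consists of nine monotone lists, each with at most $n$ terms and $O(L^3)$ possible values. The cost is $O(L^3\log L)=O(n^{3/4}\log n)$. ∎

## 4 Lower Bounds for Dominant Strategies

Fix a line mechanism with dominant strategies, large length $n$ and slack $w\le1/10$. We first show that its price lists must resemble a sawtooth. We then show that short teeth and long teeth are both expensive. A type is *moderate* if its Lipschitz constant is at most $1/8$.

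### 4.1 Menus

The message of $v$ presents agent 1 with a *menu* $R_v$. This is the finite set of points she can obtain, called *entries*, each with its least price. We draw an entry $x$ as the point $(x,R_v(x))$. Agent 2 likewise faces a menu $Q_u$.

Let $A(u,v)$ be the set of maximizers of $u-R_v$. Every element $x$ of this set satisfies (E), because subtracting a small multiple of $|\cdot-x|$ from $u$ makes it the only maximizer.

For both agents, replace the message of each type $u$ by one that $u(x)-tx$ sends along a sequence $t\downarrow0$. All our requirements pass to the limit, and ties are now always broken to the left. We only use that ties are broken in a fixed direction, so we may reflect the line. Adding two optimality conditions, one of which is strict, gives

> **(M)** if $y=Y(u,v)$ and $y'=Y(u,v')$ differ, then $(v'-v)(y')>(v'-v)(y)$.

A pair of entries is *critical* for a type if the type is indifferent between them in some menu. A type with no critical pair is *regular*. Restricted to the finite set of all entries, the strictly concave types form an open convex set. Criticality defines finitely many hyperplanes in this set, and different pairs give nonparallel hyperplanes.

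Types $v,v'$ are *adjacent along* a pair if, for every $u$, the outcomes $Y(u,v)$ and $Y(u,v')$ either coincide or form that pair. Any two types near a type with a single critical pair are adjacent along it. A generic segment crosses one hyperplane at a time, and a slight tilt makes a type regular without changing its own outcomes. So any two types are joined by a finite chain of adjacent types.

A pair in $A(u,v)$ is *exposed* if there are strictly concave types $u^*$ arbitrarily near $u$ for which it equals $A(u^*,v)$ and is the only critical pair. Consecutive elements $x<x'$ of $A(u,v)$ are exposed: add a small multiple of $(t-x)(x'-t)$ to $u(t)$, then perturb generically at the other entries. If $u$ is strictly concave, every pair in $A(u,v)$ is exposed. The same notions apply to agent 2.

**Lemma 3.** *Let $\{x,x'\}\subseteq A(u,v)$ be exposed, with $x'-x>4w$. Suppose that either*

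*(a) $Y(u',v')=Y(u',v)$ whenever $X(u',v)\in\{x,x'\}$, or*

*(b) $v,v'$ are adjacent along a pair $y<y'$ with $\max(|y-x|,|y'-x'|)>3w$.*

*Then $x,x'\in A(u,v')$, and the entries of $R_{v'}$ between them lie strictly above their chord.*

*Proof.* Take $u^*$ as above, and types $u^-,u^+$ very near it that obtain $x,x'$ against $v$. The points $Y(u^\pm,v)$ are more than $2w$ apart.

So are the points $Y(u^\pm,v')$. This is clear under (a). Under (b), they could come within $2w$ only if exactly one of them moved. It would move from within $w$ of one of $x,x'$ to within $3w$ of the other, which (b) excludes.

Thus $X(u^\pm,v')$ are distinct elements of $A(u^*,v')$. Since $u^*$ has only one critical pair, $A(u^*,v')=\{x,x'\}$. Concavity of $u^*$ gives the second assertion, and letting $u^*\to u$ gives the first. ∎

**Lemma 4.** *If $u$ is moderate, $A(u,v)$ does not contain three consecutive, noncollinear entries with both gaps greater than $6w$.*

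*Proof.* Otherwise, lower $u$ slightly outside the span of the three entries, mix in a little of the parabola through them, and perturb generically at the other entries. This gives a strictly concave, $\frac14$-Lipschitz type $u^*$. The set $A(u^*,v)$ is exactly the triple, and only the three pairs in it are critical.

Let $v'$ be adjacent to $v$. Condition (b) of Lemma 3 fails for at most one of the three pairs, so $A(u^*,v')$ is the same triple. Following chains, this holds for every $v'$. Taking $v'(x)=\pm x/2$ in (E) puts the triple within 4 of both $0$ and $n$, a contradiction. ∎

### 4.2 Cells

Let $v(x)=-px$ be regular, with $|p|\le1/100$, and put $R=R_v$. The entries on the lower convex envelope of $R$ cut the line into intervals. We call those that meet $[n/4,3n/4]$ *cells*. They cover that range, by (E) for $u(x)=\pm x/2$.

If the envelope has slope $p+\theta$ on a cell $[a,b]$, then $a,b\in A(u,v)$ for the linear type $u$ of that slope. So (E) gives $|\theta|\le4/n$.

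When studying one cell, we subtract its line from all types and menus of agent 1 and add it to those of agent 2. Then $R\ge0$, $R(a)=R(b)=0$, and $v$ has slope $\theta$. Types that are $\frac1{10}$-Lipschitz in these coordinates are moderate.

**Lemma 5.** *Let $[a,b]$ be a cell of length $L\ge200$, and let $z$ be a non-entry within 1 of its midpoint. After a reflection if necessary, the following holds. Let $\pi$ be the right derivative of the lower convex envelope of the entries left of $z$. Let $q\in[a,a+L/5]$, and let $\underline x\le q<\bar x$ be consecutive entries on this envelope. Then:*

*(i) $\bar x-\underline x\le6w$.*

*(ii) There are a $\frac1{25}$-Lipschitz type $U\le R$ and an entry $y\in[\bar x+L/4,b]$ such that $\bar x,y$ are consecutive points of equality. The type $U$ has slope $\pi(q)>0$ on $[0,\bar x]$, is linear on $[\bar x,y]$, and satisfies*
$$U(y)\le U(\bar x)+\pi(q)(y-\bar x-L/4).$$

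*Proof.* For $t\ge0$, consider the highest tent below $R$ that has value $t$ at $z$ and is linear on each side. Its slopes are $\lambda(t)$ and $-\mu(t)$, where $\lambda$ and $\mu$ increase continuously from $0$ without bound.

Let $t^*$ be the first time the tent touches an entry within $L/4$ of $z$. For $t\le t^*$ it touches an entry at distance more than $L/4$ on each side. As long as the tent is a type, (E) then gives $\lambda,\mu\le8/L\le1/25$. By continuity these bounds hold up to $t^*$, which is therefore finite. Reflect so that the close entry at time $t^*$ is on the left.

Now $\pi(q)=\lambda(t)$ for some $0<t\le t^*$. That tent touches $\underline x$, $\bar x$ and an entry $y\in[z+L/4,b]$. Replacing it on $[\bar x,y]$ by its chord gives $U$ and proves (ii). The entries $\underline x,\bar x,y$ are consecutive and noncollinear in $A(U,v)$, so Lemma 4 gives (i). ∎

### 4.3 Counting Messages

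Choose an integer $\ell\ge1600$, and put $m=\lfloor n/\ell\rfloor$ and $\rho=1/(200m)$. Note that $4/n\le\rho/2$. Consider the grid of positions $q_i=i\ell$ and prices $p_j=p_0+j\rho$, for $0\le i,j\le m$. We choose $|p_0|\le1/200$ so that every linear type of agent 2 with slope in $-p_0+\mathbb Q$ is regular.

A family of types of one agent is *separated on* an interval $J$ if any two moderate types that agree on $J$, up to constants, with different members send different messages.

A grid point $(q,p)$ *carries $k$ bits at radius $r$*, where $1\le r\le m+2$, if some agent has a family of at least $2^k$ types with two properties:

- The family is separated on $[q-r\ell,q+r\ell]\cap[0,n]$.
- All its slopes are within $r\rho$ of $p$ for agent 1, or of $-p$ for agent 2.

**Lemma 6.** *If $\Omega(m^2)$ grid points each carry at least $\kappa r$ bits at some radius $r$, the cost is $\Omega(\kappa m)$.*

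*Proof.* At least half of these points belong to the same agent. Among the diagonals on which that agent's slope decreases with position, one contains $\Omega(m)$ of them. Choosing greedily by decreasing radius, we find points on it whose index intervals $[i-r,i+r]$ are disjoint and whose radii sum to $\Omega(m)$.

Their position intervals are disjoint and their slope ranges decrease. So any choice of one member from each family can be joined into a single moderate concave type. Different choices send different messages. ∎

We have two ways of producing separated pairs.

**Lemma 7.** *(a) Let $\xi,\xi'$ be entries of a cell. Suppose they are its endpoints, or they are at least 2 apart and have prices below $\rho/2$. Then the types $-\frac\rho2|\cdot-\xi|$ and $-\frac\rho2|\cdot-\xi'|$ of agent 1 are separated on any interval containing neighborhoods of both entries. In the original coordinates their slopes are within $\rho$ of $p$.*

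*(b) Let $u,v',v''$ be moderate. If $X(u,v')$ and $X(u,v'')$ are the endpoints of an interval $J$ of length greater than $2w$, then $v',v''$ are separated on the 4-neighborhood of $J$.*

*Proof.* (a) A concave function that agrees with the first tent near $\xi$ lies below it everywhere. Since $R\ge0$, its outcome against $v$ is within $2R(\xi)/\rho$ of $\xi$. The same holds at $\xi'$, so the outcomes differ.

(b) Replace $u$ by $\hat u=u-\frac12\operatorname{dist}(\cdot,J)$. The two values of $X$ are unchanged, so $Y(\hat u,v')\ne Y(\hat u,v'')$. By (E), every moderate type of agent 2 obtains a point within 4 of $J$ against $\hat u$. By (M), that point depends only on the type's restriction to this neighborhood, up to a constant. ∎

**Theorem 3.** *For $N=2$, $B_{\rm full}(\epsilon)=\Theta(1/\epsilon)$.*

*Proof.* The upper bound is Proposition 1. For the lower bound, Lemma 1 gives $w=0$. Conclusion (i) of Lemma 5 is then impossible, so every cell is shorter than 200. Take $\ell=1600$. By Lemma 7(a), every grid point with position in $[n/4,3n/4]$ carries one bit at radius 1. Lemma 6 gives cost $\Omega(n)$. ∎

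### 4.4 Prices in a Long Cell

From now on $w=1/10$. Fix a cell as in Lemma 5 and a point $q^*\in[a+1,a+L/5]$, with the associated $U,\bar x,y$. The entry $y$ plays the role of an anchor. Put
$$\lambda_1=\pi(q^*),\qquad\lambda_0=0.8\lambda_1,\qquad z_0=q^*-1.$$

Let $\mathcal D$ be the set of convex, nonincreasing, $\frac1{20}$-Lipschitz functions that vanish on $[z_0,n]$. Since $v$ is regular, each type $v'=v-\delta$ with $\delta\in\mathcal D$, and each type sufficiently near it, satisfies
$$Y(u,v')\ge Y(u,v)\ \text{ for all }u,\quad\text{with equality if }Y(u,v)\ge z_0.\tag{2}$$

Consider any $v'$ satisfying (2). By Lemma 3(a), we can add a constant to $R_{v'}$ so that $R_{v'}\ge U$, with equality at $\bar x$ and $y$ and strict inequality between them.

A *support line* of $v'$ is a line with slope in $[\lambda_0,\lambda_1]$ that lies below the entries of $R_{v'}$ in $[0,\bar x]$ and touches one of them. The touched entries are *contacts*. In particular, $\bar x$ is a contact.

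Put $U_\lambda(x)=U(x)-(\lambda_1-\lambda)x$. For $\lambda\in[\lambda_0,\lambda_1)$, the set $A(U_\lambda,v')$ consists of the contacts of slope $\lambda$. Call $\lambda$ *generic* if it is not the slope between two entries of any menu of agent 1. The contact is then unique.

Applying (2) to $U_{\lambda_0/2}$ shows that all contacts are at least $a-1$. By Lemma 5(ii), the chord from any contact to the entry $y$ has slope less than $\lambda_0$. So every support line passes strictly above the entry $y$.

Given a support line and a point $e$ between one of its contacts and $\bar x$, define the *bridge from $e$* as follows. It follows the line up to $e$, goes straight to the entry $y$, and then follows $U$. The support line is at most $U$ at $\bar x$. Hence the bridge is a moderate concave type below $R_{v'}$, and it touches no entry in $(e,y)$.

For $\delta\in\mathcal D$, we speak of the contacts and support lines of $\delta$, meaning those of $v-\delta$. We write $Y_\delta(\lambda)=Y(U_\lambda,v-\delta)$. We say that $\delta$ *undercuts* $\delta'$ at $\xi$ if $\xi$ is a contact of $\delta$ lying strictly below some support line of $\delta'$.

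**Lemma 8.** *Let $\delta,\delta'\in\mathcal D$.*

*(a) Consecutive contacts of $\delta$ are less than 1 apart.*

*(b) If $\delta$ undercuts $\delta'$ at $\xi$, some moderate $u$ has $X(u,v-\delta)=\xi$ and $X(u,v-\delta')=y$. Moreover, $\delta'>\delta$ at some point within $w$ of $\xi$.*

*(c) Let $\lambda\in[\lambda_0,\lambda_1)$ be generic. If $\delta$ and $\delta'$ are linear with the same rational slope within distance 1 of $Y_\delta(\lambda)$, then $Y_{\delta'}(\lambda)=Y_\delta(\lambda)$.*

*Proof.* (a) Consecutive contacts $\xi<\xi'$ share a support line. Apply Lemma 4 to its bridge from $\xi'$ and the entries $\xi,\xi',y$.

(b) Take a bridge from $\xi$ for $\delta$, and steepen it to slope $\lambda_1$ left of $\xi$. It lies below $R_{v-\delta}$ and touches it at $\xi$. On $[0,\bar x]$ it lies strictly below the support line of $\delta'$, and hence it is strictly below $U$ on $[\bar x,y)$. So the first entry of $R_{v-\delta'}$ that it touches is $y$. Subtracting a small multiple of $|\cdot-\xi|$ gives $u$. The last assertion follows from (M), since $\delta$ and $\delta'$ vanish near $y$.

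(c) Suppose not, and put $y_1=Y_\delta(\lambda)$. Some type on the segment from $v-\delta$ to $v-\delta'$ then has both $y_1$ and another best entry in $Q_{U_\lambda}$. By the choice of $p_0$, no other best entry is within 1 of $y_1$. Let $y_2$ be a best entry consecutive with $y_1$.

This pair is exposed. So there are types $v_1,v_2$ that satisfy (2), are adjacent along $\{y_1,y_2\}$, and have $Y(U_\lambda,v_i)=y_i$. Each $y_i$ is within $w$ of a contact, and hence far from $y$.

Let $\xi$ be the contact of $v_1$ of slope $\lambda$, and let $u$ be the corresponding bridge from $\bar x$. The entries $\xi,y$ are consecutive in $A(u,v_1)$. By Lemma 3(b), $\xi\in A(u,v_2)$, so $\xi$ is also the contact of $v_2$ of slope $\lambda$. Hence $|y_1-y_2|\le2w$, a contradiction. ∎

We next show that if prices respond weakly to a small change of slope, they also respond weakly to a large one. Define the hinge $h_{s,c}(t)=s(c-t)^+$, and abbreviate $Y_{h_{s,z_0}}$ to $Y_s$. By (M), $Y_\delta\le Y_s$ whenever $\delta\in\mathcal D$ is $s$-Lipschitz.

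Fix $\Lambda\le\lambda_1$. For $e\ge0$, let $H(s,x,e)$ be the statement
$$Y_s(\lambda)\le x\quad\text{for every generic }\lambda\in[\lambda_0,\Lambda-e).$$
It remains true if $s$ decreases or if $x$ or $e$ increases. Put
$$d=\lceil20\log n\rceil,\qquad D=d^2,\qquad g=\frac{2d+1}{d-4}.$$

**Lemma 9.** *Let $a\le x\le z_0-3d$ and $\pi(x+3d)\le\Lambda$. Let $\delta_1,\delta_2,\delta_3\in\mathcal D$ satisfy the following.*

- *$\delta_1$ and $\delta_2$ are $\sigma$-Lipschitz, where $\sigma\le1/20$.*
- *$\delta_1$ does not undercut $\delta_2$ in $[x+2d+1,x+2d+2]$.*
- *$\delta_3\ge\delta_1$ everywhere, and $\delta_3\le\delta_2$ on $[x,x+3]$.*
- *$\delta_3$ has rational slope $-s$ on $[0,x+d]$.*

*Then $H(\sigma,x,e)$ implies $H(s,x+d,ge)$.*

*Proof.* Suppose $Y_s(\lambda')>x+d$ for a generic $\lambda'\in[\lambda_0,\Lambda-ge)$. Choose a generic $\lambda$ just below $\Lambda-e$, so that $\Lambda-\lambda'>g(\Lambda-\lambda)$.

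The contacts of $\delta_1$ and $\delta_2$ of slope $\lambda$ are at most $x+w$. By Lemma 8(a), $\delta_2$ has a contact $\xi\in[x+1,x+2]$, whose slope is at least $\lambda$. Likewise, $\delta_1$ has a contact $\zeta\in[x+2d+1,x+2d+2]$, of slope $\lambda^*\ge\lambda$.

We also have $\lambda^*\le\Lambda$. Otherwise, for $\mu\in(\Lambda,\lambda^*)$, we would have $X(U_\mu,v-\delta_1)\le\zeta$ and $X(U_\mu,v)>x+3d$, contrary to (2).

Lemma 8(c) gives $Y_{\delta_3}(\lambda')\ge x+d-1$. So the contact $\eta$ of $\delta_3$ of slope $\lambda'$ is at least $x+d-2$.

Write $R_i=R_{v-\delta_i}$. By hypothesis, $\delta_1$ does not undercut $\delta_2$ at $\zeta$. By Lemma 8(b), $\delta_2$ does not undercut $\delta_3$ at $\xi$, and $\delta_3$ does not undercut $\delta_1$ at $\eta$. Therefore
$$\begin{aligned}R_1(\zeta)&\ge R_2(\xi)+\lambda(\zeta-\xi),\\ R_2(\xi)&\ge R_3(\eta)+\lambda'(\xi-\eta),\\ R_3(\eta)&\ge R_1(\zeta)+\lambda^*(\eta-\zeta).\end{aligned}$$
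Adding these gives $(\lambda^*-\lambda')(\eta-\xi)\le(\lambda^*-\lambda)(\zeta-\xi)$, so $\lambda^*-\lambda'\le g(\lambda^*-\lambda)$. Since $\lambda^*\le\Lambda$ and $g>1$, this contradicts the choice of $\lambda$. ∎

**Corollary 1.** *Let $a\le x\le z_0-D$ and $\pi(x+D)\le\Lambda$. Let $s>0$ be rational, and let $K\le n$ be a power of two with $Ks\le1/20$. Then $H(s,x,e)$ implies $H(Ks,x+D,2Ke)$.*

*Proof.* Apply Lemma 9 with $\delta_1=0$, $\delta_2=h_{s,x+2d}$ and $\delta_3=h_{2s,x+d}$. Its second hypothesis holds by Lemma 8(b). We obtain $H(2s,x+d,ge)$. Repeat $\log K$ times, noting that $(g/2)^{\log n}<2$ and $d\log n+3d\le D$. ∎

### 4.5 The Cost of a Long Cell

Take $\ell=\lceil n^{1/4}\log n\rceil$. Call a grid point *active* if it carries one bit at radius 1.

**Lemma 10.** *There is a constant $C$ with the following property. Let $[a,b]$ be a cell for a grid price $p$, of length $L\ge C\ell\log n$. Among the grid points of price $p$ in this cell, either $\Omega(L/\ell)$ are active, or all carry $\Omega(L/(\ell\log n))$ bits at radius $\lceil L/\ell\rceil+1$.*

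*Proof.* Orient the cell by Lemma 5. We may assume that at least half of the grid positions in $[a+\ell,a+L/5]$ are inactive.

**Step 1: choosing the family.** Each such inactive position $q$ has $\pi(q)\ge n^{-2}$. Otherwise the envelope entries in $[q-5,q]$ have prices at most $1/n<\rho/2$, and Lemmas 5(i) and 7(a) make $q$ active.

By pigeonhole, there are $k=\Omega(L/(\ell\log n))$ inactive positions whose values of $\pi$ are within a factor $0.9$ of one another. Choose $C$ so that $k\ge3$. Let $q^*$ be the last of them, and use the notation of Sect. 4.4.

The increments $\pi(q+\ell)-\pi(q)$ over the other $k-1$ positions sum to at most $\lambda_1/10$. So at least $k/2$ of these positions have increment at most $\lambda_1/k$. Call them *good*. For each set $S$ of good positions, define
$$\delta_S=\sum_{q\in S}h_{\rho,\,q+\ell/2}\in\mathcal D.$$
These functions are $k\rho$-Lipschitz. It suffices to show that the types $v-\delta_S$ are separated on $[a,b+4]$.

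Given two different sets, let $q$ be the largest position in their symmetric difference. On $[q-\ell/2,n]$ their functions equal
$$\delta_1\quad\text{and}\quad\delta_2=\delta_1+h_{\rho,\,q+\ell/2},$$
where $\delta_1$ is the sum of their common terms to the right of $q$. By Lemmas 8(b) and 7(b), it is enough to show that $\delta_1$ undercuts $\delta_2$ at some point $\xi\ge q$. Suppose it does not.

**Step 2: inactivity gives a weak response.** Since $q$ is good, there is a window $[x-D,x+4D]\subseteq[q,q+\ell/4]$ on which $\pi$ increases by at most
$$e_0=\frac{40D\lambda_1}{k\ell}.$$
Put $\Lambda=\pi(x+4D)\ge0.9\lambda_1$. We claim that $H(\rho,x,e_0)$ holds.

For generic $\lambda\in[\lambda_0,\Lambda-e_0)$ we have $\lambda<\pi(x-D)$, so $Y_0(\lambda)\le x-D+w$. Suppose $Y_\rho(\lambda)>x$, and consider $\delta=h_{\rho,c}$ for $c=x-10$ and $c=x-5$. By Lemma 8(c), an outcome $Y_\delta(\lambda)<c-1$ would equal $Y_\rho(\lambda)$, and an outcome $Y_\delta(\lambda)>c+1$ would equal $Y_0(\lambda)$. Both are impossible, so the outcome is within 1 of $c$. Lemma 7(b), applied to these two hinges, then makes $q$ active. This proves the claim.

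**Step 3: amplification.** Corollary 1, with $k\le K<2k$, gives $H(k\rho,x+D,4ke_0)$. Put
$$s_0=\frac{\rho\ell}{4d},\qquad\delta_3=\delta_1+h_{s_0,\,x+D+d}.$$
On $[x+D,x+D+3]$ we have $\delta_3-\delta_1\le\rho\ell/4\le\delta_2-\delta_1$. So Lemma 9 applies at $x+D$ and yields $H(s_0,x+2D,12ke_0)$.

Let $K$ be the largest power of two with $24Kke_0\le\lambda_1/20$. Then $K=\Theta(\ell/D)$. Corollary 1 gives $H(s,x+3D,\lambda_1/20)$ for
$$s=Ks_0=\Theta\!\left(\frac{\ell^3}{n\log^3n}\right)=\Theta\!\left(\frac{\log n}{\ell}\right).$$

Since $\Lambda-\lambda_1/20>\lambda_0$, some $\lambda>0$ has $Y_s(\lambda)\le x+3D\le z_0-\ell/2$. But the welfare function $U_\lambda+v-h_{s,z_0}$ has slope at least $s-4/n$ on $[0,z_0]$. The outcome therefore loses at least $(s-4/n)\ell/2=\Omega(\log n)$, contradicting (E). ∎

**Theorem 4.** *For any $N\ge2$ and any nonmodular $f$,*
$$B_{\rm dom}(\epsilon)=\Omega\!\left(\epsilon^{-3/4}/\log^2\epsilon^{-1}\right).$$

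*Proof.* Apply Lemma 1. Call a grid point *rich* if it carries at least $cr/\log n$ bits at some radius $r$, where $c>0$ is a small constant.

By Lemma 7(a), every grid point in a cell shorter than $C\ell\log n$ is rich. By Lemma 10, every longer cell of length $L$ contains $\Omega(L/\ell)$ rich points. For each price the cells cover $[n/4,3n/4]$, so there are $\Omega(m^2)$ rich points. Lemma 6 gives cost $\Omega(m/\log n)=\Omega(n^{3/4}/\log^2n)$. ∎

### 4.6 Discussion

The bounds and their ranges are collected below.

| Requirement | Lower bound | Upper bound |
|---|---|---|
| $\epsilon$-dominant | $\Omega(\epsilon^{-1/2})$, any $N$ | $O(\epsilon^{-1/2})$, any $N$ |
| Dominant | $\Omega(\epsilon^{-3/4}/\log^2\epsilon^{-1})$, any $N$ | $O(\epsilon^{-3/4}\log\epsilon^{-1})$, $N=2$ |
| Dominant, on the dominant face | $\Omega(\epsilon^{-1})$, $N=2$ | $O(\epsilon^{-1})$, $N=2$ |

The exponent $3/4$ balances two costs. With teeth of length $L$, an agent must report about $n/L$ accurate slopes between anchors. Longer teeth have less curvature, so the points inside them must be priced more finely to keep the two agents' choices compatible. The costs meet at $L=n^{1/4}$.

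On the dominant face the two choices must agree exactly. Lemma 5 then forbids long teeth, which is why a reserve of only four units changes the exponent.

## 5 Conclusion

For two agents, we determined up to logarithmic factors how long sealed bids must be under three design requirements. Approximate dominance costs the same order of bits as having no incentives. Exact dominance raises the exponent from $1/2$ to $3/4$, and allocating everything raises it to $1$.

We have not closed the logarithmic gap between Theorems 2 and 4. For three or more agents we do not know whether $3/4$ is still the right exponent. Our lower bounds also do not cover randomized or interactive mechanisms.
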